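# Random Errors, Faithful Convexity, and Duality Gaps

Claude

*Autonomous unpublished manuscript*

**Abstract.** Averaging over a Gaussian error in the argument makes a convex function faithfully convex, in the sense of Rockafellar. We ask which error distributions on $R^n$ with finite mean do this to every convex function whose average is finite. They are exactly the distributions that remove the duality gap from all consistent convex programs in which each constraint is such an average, with one scalar argument free of error. For $n\le 3$, all distributions with a given support have this property if, and only if, the support has no *wall*, that is, no continuous graph over a hyperplane that keeps a uniform vertical distance from it. For $n\ge4$, the wall test remains exact for convex functions of class $C^{n-1}$, but it fails for class $C^{n-2}$.

Let $f_0,f_1,\dots,f_m$ be finite convex functions on $R^N$, and consider the program

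$$(P)\qquad \text{minimize } f_0(x)\ \text{ subject to }\ f_1(x)\le0,\dots,f_m(x)\le0,$$

together with its Lagrangian dual

$$(P^*)\qquad \text{maximize }\ \inf_x\{f_0(x)+y_1f_1(x)+\dots+y_mf_m(x)\}\ \text{ over } y\in R^m_+ .$$

A *duality gap* is present when $\sup(P^*)<\inf(P)$.

We are concerned with decisions that cannot be carried out exactly. Let $\xi$ be a random vector in $R^n$ with distribution $\mu$ and support $S$. All distributions are assumed to have a finite mean. Call a finite convex function $\varphi$ on $R^n$ *admissible* if $\varphi(w+\xi)$ is integrable for every $w$, and define its *average* by

$$\varphi^\mu(w)=E\,\varphi(w+\xi).\tag{1}$$

The same terms apply to functions on $R^n\times R$, with the last argument free of error:

$$\varphi^\mu(w,r)=E\,\varphi(w+\xi,r).\tag{2}$$

A finite convex function is *faithfully convex* if, whenever it is affine on a segment, it is affine on the line through that segment. Rockafellar (Ref. 1) proved that a consistent program with faithfully convex data has no duality gap. Kummer (Ref. 2) treated the related class of weakly analytic functions, and Tseng (Ref. 3) treated separable and extended-real-valued functions. Borwein, Burachik, and Yao (Ref. 4) give general criteria in terms of approximate subdifferentials.

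Averaging has long been known to improve convex functions. Bertsekas (Ref. 5) studied the differentiability of expected costs, and Schultz (Ref. 6) the strong convexity of expected recourse. For the expected maximum of the coordinates, Sørensen and Fosgerau (Ref. 7) give exact conditions for invertibility of the associated demand map. It is also elementary that $\varphi^\mu$ is faithfully convex when $S=R^n$; see (5) below.

The question taken up here, which does not seem to have been raised before, is how much randomness is needed to bring *every* convex function under Rockafellar's theorem. Say that $\mu$ is *regularizing* if the average of every admissible function on $R^n$ is faithfully convex. We show that this property is necessary, as well as sufficient, for a duality theorem, and we relate it to the shape of $S$. The answer changes between dimensions three and four.

By a *$\mu$-program* we mean a program $(P)$, in any number of variables and with any finite convex objective, whose constraint functions have the form

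$$f_i(x)=\varphi_i^\mu(A_ix)+l_i(x),\qquad i=1,\dots,m.\tag{3}$$

Here $\varphi_i$ is admissible on $R^n\times R$, and $A_i:R^N\to R^n\times R$ and $l_i:R^N\to R$ are affine.

**Theorem 1.** The distribution $\mu$ is regularizing if, and only if,

$$\inf(P)=\sup(P^*)$$

for every consistent $\mu$-program. If $\mu$ is not regularizing, a gap already occurs with $N=n+1$, a linear objective, and a single nonaffine constraint, whose map $A_i$ is the identity.

The functions (3) need not be faithfully convex, even for Gaussian $\mu$, so the sufficiency is not contained in Ref. 1. The error-free argument is what is needed for risk constraints. For $0<\beta<1$, the conditional value-at-risk of $\varphi(w+\xi)$ is (Ref. 8)

$$\min_r\{r+(1-\beta)^{-1}E\max[\varphi(w+\xi)-r,\,0]\}.$$

Giving each constraint its own variable $r$ changes neither the infimum nor the dual function. Hence, under Gaussian or any other regularizing errors, a consistent program with conditional value-at-risk constraints on admissible functions has no duality gap.

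Theorem 1 is tied to exactly one error-free argument. With two, a gap occurs for every $\mu$, as in the familiar problem of minimizing $-r_2$ subject to $(r_1^2+r_2^2)^{1/2}-r_1\le0$. With none, the condition is still sufficient but no longer necessary, as we show after the proof. That case is not characterized here.

Now let $S$ be any nonempty closed subset of $R^n$. Given a unit vector $d$, write points as $(z,t)=z+td$ with $z\perp d$. A *wall* for $S$ consists of such a vector $d$, a number $\epsilon>0$, and a continuous function $\tau$ on $d^\perp$ with

$$|t-\tau(z)|\ge\epsilon\qquad\text{for all }(z,t)\in S.\tag{4}$$

**Theorem 2.** (a) If $S$ has a wall, then some distribution with support $S$ has an admissible function of class $C^\infty$ whose average is not faithfully convex.

(b) Suppose that $S$ has no wall, that $\mu$ has support $S$, and that $\varphi$ is admissible on $R^n$. Then $\varphi^\mu$ is faithfully convex under any one of the following conditions:

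(i) $n\le3$;

(ii) $\varphi$ is of class $C^{n-1}$;

(iii) $S$ is a countable union of closures of sets, in each of which any two points can be joined by a rectifiable path.

Thus, under (i) or (iii), the absence of a wall is necessary and sufficient for all consistent $\mu$-programs, for all $\mu$ with support $S$, to be free of duality gaps. Condition (iii) covers discrete sets, locally finite unions of closed convex sets, and closures of connected open sets.

Curved walls cannot be dispensed with. The planar set $\{|t-\sin z|\ge1/2\}$ has a wall, although it meets every line. On the other hand, call $S$ *relatively dense* if the distance to $S$ is bounded on $R^n$. A connected, relatively dense set has no wall, since it has points on both sides of every continuous graph. In particular, an error distribution whose support is the union of the edges of the cubic lattice is regularizing in every dimension, although this support has measure zero for $n\ge2$.

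Conditions (i) and (ii) are both sharp.

**Theorem 3.** For every $n\ge4$, there exist a closed set $S\subset R^n$ and a convex function $\varphi$ of class $C^{n-2}$ with the following properties. The set $S$ consists of two disjoint half-spaces joined by an arc and two segments, and it has no wall. For every distribution $\mu$ with support $S$ and finite second moment, $\varphi$ is admissible and $\varphi^\mu$ is not faithfully convex.

Joining the two half-spaces by an arc therefore always gives regularizing distributions in $R^3$, whereas in $R^4$ the outcome depends on the arc. For $n\ge4$, we offer no geometric test when both (ii) and (iii) fail.

The proofs use the following facts about a finite convex function $f$ (Ref. 9, Sections 7 and 8). The limit $f^\infty(v)=\lim_{t\to\infty}f(x+tv)/t$ does not depend on $x$, and $f^\infty(v)+f^\infty(-v)\ge0$. Equality holds exactly when $f$ is affine on some line with direction $v$, and $f$ is then affine with the same slope on every such line. These vectors $v$ form a subspace $\operatorname{lin}f$. If $f^\infty(v)\le0$, then $f$ is nonincreasing in the direction $v$, and

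$$f_v(x)=\lim_{t\to\infty}f(x+tv)$$

is a convex function, constant in the direction $v$. It is finite everywhere if it is finite at one point.

Furthermore, for admissible $\varphi$ and any segment $[p,q]$,

$$\varphi^\mu\text{ is affine on }[p,q]\iff\varphi\text{ is affine on }[p,q]+s\text{ for every }s\in S.\tag{5}$$

[In the setting (2), $s$ is added to the first component.] Indeed, the function

$$s\mapsto\varphi(p+s)+\varphi(q+s)-2\varphi\big(\tfrac12(p+q)+s\big)$$

is continuous and nonnegative, so its mean is zero exactly when it vanishes on $S$. It follows that $\operatorname{lin}\varphi^\mu=\operatorname{lin}\varphi$.

Theorem 1 rests on an extension of Rockafellar's argument to functions $f$ with the following property:

(H) If $f$ is constant on a half-line with direction $v$, but not on the whole line, then $f_v$ is faithfully convex and $\operatorname{lin}f_v=\operatorname{lin}f+Rv$.

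Faithfully convex functions satisfy (H) vacuously.

**Lemma.** If $(P)$ is consistent and $f_1,\dots,f_m$ satisfy (H), then there is no duality gap.

**Proof.** We use induction on $N$, the case $N=0$ being trivial. We may suppose that $\alpha=\inf(P)$ is finite.

The first reduction is taken from Ref. 1. Let $I$ be the set of indices $i\ge1$ for which $f_i$ is negative at some feasible point, and let $C$ be the set defined by the remaining constraints. Averaging gives a feasible point $\hat x$ at which all constraints in $I$ are strict. The remaining constraint functions vanish on $C$, for otherwise one of them would be negative at a feasible point near $\hat x$. By Slater's condition relative to $C$ (Ref. 10), there are numbers $\bar y_i\ge0$ such that $f_0+\sum_{i\in I}\bar y_if_i$ has infimum $\alpha$ on $C$. Take this function as the objective and discard the constraints in $I$. The dual supremum does not increase. We may therefore assume that every constraint function vanishes on the feasible set.

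If no $v\ne0$ satisfies $f_i^\infty(v)\le0$ for all $i=0,\dots,m$, then the level sets of $f_0$ on the feasible set are bounded, and there is no gap (Ref. 9, Theorem 30.4). Otherwise, fix such a $v$ and a feasible point $x_0$. The half-line $x_0+R_+v$ is feasible, so the functions $\bar f_i=(f_i)_v$ satisfy $\bar f_0(x_0)\ge\alpha$ and $\bar f_i(x_0)=0$ for $i\ge1$. They are consequently finite, and they define a consistent program $(\bar P)$ on $R^N/Rv$.

For $i\ge1$, either $\bar f_i=f_i$ or $\bar f_i$ is faithfully convex. In both cases, (H) holds on the quotient. Since $\bar f_i\le f_i$, the induction hypothesis gives

$$\inf(\bar P)=\sup(\bar P^*)\le\sup(P^*).$$

It remains to prove that $\inf(\bar P)\ge\alpha$.

Let $a$ be a relative interior point of $D=\{x\mid\bar f_i(x)\le0,\ i\ge1\}$. We claim that $f_i(a+tv)\le0$ for each $i\ge1$ and all large $t$. This is clear if $\bar f_i(a)<0$ or $\bar f_i=f_i$. In the remaining case, $\bar f_i$ attains its maximum over $D$ at $a$, so it vanishes on $D$, and in particular on $[x_0,a]$. By (H),

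$$a-x_0=u+\lambda v,\qquad u\in\operatorname{lin}f_i,\quad\lambda\in R.$$

The slope of $f_i$ along $u$ equals that of $\bar f_i$, which is zero because $\bar f_i(x_0+u)=\bar f_i(a)=\bar f_i(x_0)$. Hence $f_i(a+tv)=f_i(x_0+(t+\lambda)v)=0$ for large $t$, as claimed.

It follows that $\bar f_0(a)\ge\alpha$. By continuity, $\bar f_0\ge\alpha$ throughout $D$, which proves the lemma.

**Proof of Theorem 1.** Suppose that $\mu$ is regularizing. Let $\varphi$ be admissible on $R^n\times R$, and put $F=\varphi^\mu$. Suppose that $F$ is affine with slope $c$ on a half-line $p_0+R_+q$, but not on the whole line. We shall show that

$$\bar F(p)=\lim_{t\to\infty}[F(p+tq)-ct]$$

is faithfully convex and that

$$\operatorname{lin}\bar F=\operatorname{lin}F+Rq.\tag{6}$$

This yields (H) for $f=F\circ A+l$. Indeed, let $A'$ be the linear part of $A$. If $f$ is constant on a half-line with direction $v$, but not on the line, apply the assertion with $q=A'v$. Then $f_v=\bar F\circ A+l$, and taking inverse images under $A'$ in (6) gives $\operatorname{lin}f_v=\operatorname{lin}f+Rv$. The lemma then excludes a gap.

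Write $p_0=(w_0,r_0)$ and $q=(d,\eta)$. Since $F(\cdot,r_0)$ is faithfully convex, $\eta\neq0$. Replacing $\varphi(w,r)$ by

$$\varphi(w_0+w+rd,\ r_0+\eta r)-cr$$

commutes with averaging, so we may assume that $p_0=0$, $q=(0,1)$, and $c=0$.

By (5), $\varphi(s,\cdot)$ is affine on $[0,\infty)$ for every $s\in S$. Its slope is $\varphi^\infty(0,1)$, independently of $s$, and this slope must be zero because $F(0,\cdot)$ is constant on $[0,\infty)$. Thus

$$\psi(w)=\lim_{r\to\infty}\varphi(w,r)$$

is a finite convex function, with $\psi\le\varphi(\cdot,0)$ everywhere and equality on $S$. It has an affine minorant, so it is admissible. Dominated convergence gives $\bar F(w,r)=\psi^\mu(w)$. Hence $\bar F$ is faithfully convex.

The inclusion $\supset$ in (6) is immediate. For the other, let $e\in\operatorname{lin}\psi^\mu=\operatorname{lin}\psi$, and let $\gamma$ be the slope of $\psi$ along $e$. We must show that $(e,0)\in\operatorname{lin}\varphi$. The convex function

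$$\tilde\psi(w)=\min_{|\lambda|\le1}[\varphi(w+\lambda e,0)-\gamma\lambda]$$

lies between $\psi$ and $\varphi(\cdot,0)$, so it is admissible. It agrees with $\psi$ on $S+[-e,e]$, because $\varphi(\cdot,0)=\psi$ on $S$. By (5), its average is affine on $[-e,e]$. Since $\mu$ is regularizing, $e\in\operatorname{lin}\tilde\psi$, and the slope is again $\gamma$.

This means that the minimum of the convex function $\lambda\mapsto\varphi(\lambda e,0)-\gamma\lambda$ over $[t-1,t+1]$ does not depend on $t$. That function is therefore bounded above along sequences tending to $+\infty$ and to $-\infty$, and so it is constant. This proves (6).

Conversely, let $\varphi$ be admissible on $R^n$, and suppose that $F=\varphi^\mu$ is not faithfully convex. After translating $\varphi$, we can choose $d\ne0$ so that $F$ is affine on $[-d,d]$ but on no segment $[-d,(1+\lambda)d]$ with $\lambda>0$. Define

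$$\varphi_1(w)=\tfrac12[\varphi(w+d)+\varphi(w-d)]\ \ge\ \varphi(w),$$

$$\kappa(w,r)=\max_{0\le\theta\le1}\{(1-\theta)\varphi(w)+\theta\varphi_1(w)-\theta^2r\}.$$

The function $\kappa$ is convex, and it is admissible because $\varphi(w)\le\kappa(w,r)\le\varphi_1(w)+|r|$. We have $\kappa(\cdot,0)=\varphi_1$, and $\kappa(w,r)$ decreases to $\varphi(w)$ as $r\to\infty$. Taking $\theta$ small shows that $\kappa(w,r)>\varphi(w)$ for every $r$ whenever $\varphi_1(w)>\varphi(w)$.

For $0<\lambda\le1$, $F$ is not affine on $[(\lambda-1)d,(\lambda+1)d]$. Hence $\varphi_1>\varphi$ at $\lambda d+\xi$ with positive probability. Therefore,

$$\kappa^\mu(0,0)=F(0),\qquad\kappa^\mu(\lambda d,r)>F(\lambda d)\quad(0<\lambda\le1,\ r\in R),\qquad\lim_{r\to\infty}\kappa^\mu(d,r)=F(d).$$

Let $l$ be an affine function agreeing with $F$ on $[0,d]$. Consider the $\mu$-program

$$\text{minimize }-\langle d,w\rangle\ \text{ subject to }\ \kappa^\mu(w,r)-l(w)\le0,\quad w\in[0,d],$$

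with the last condition written as finitely many affine inequalities. It is consistent, and every feasible point has $w=0$. Thus $\inf(P)=0$. Evaluating the Lagrangian at $(d,r)$ and letting $r\to\infty$ gives $\sup(P^*)\le-|d|^2$. This completes the proof.

We can now justify the remark about programs with no error-free argument. Let $S$ be relatively dense, and let $\varphi$ be admissible on $R^n$. Suppose that $\varphi^\mu$ is affine on $w_0+R_+d$. Choose bounded vectors $b_k$ with $b_k-kd\in S$. By (5), with $c=\varphi^\infty(d)$,

$$\varphi(w_0+b_k-kd)=\varphi(w_0+b_k)-ck.$$

By lower semicontinuity of the limiting slope, $\varphi^\infty(-d)\le-c$, so $d\in\operatorname{lin}\varphi$. Constraints built from such averages thus satisfy (H) vacuously, and no gap occurs. This applies when $S$ is the integer lattice, although the function $w\mapsto|w_1-\tfrac12|$ then has an average that is not faithfully convex.

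**Proof of Theorem 2.** (a) Let $d,\epsilon,\tau$ be a wall. After approximating $\tau$ uniformly and decreasing $\epsilon$, we may assume that $\tau$ is of class $C^\infty$. Let $\chi$ be a $C^\infty$ convex function on $R$ with $\chi(t)=|t|$ for $|t|\ge\epsilon/2$. Let $a$ be a $C^\infty$ function on $d^\perp$ with

$$\nabla^2a(z)\succeq\|\nabla^2\tau(z)\|\,I;$$

a sufficiently fast increasing convex function of $|z|^2$ will do. Since $|\chi'|\le1$ and $\chi''\ge0$, the function

$$\varphi(z,t)=a(z)+\chi(t-\tau(z))$$

has a positive-semidefinite Hessian. By (4), it is affine on $s+[-\epsilon/2,\epsilon/2]d$ for every $s\in S$, while $d\notin\operatorname{lin}\varphi$.

Take a sequence $(s_j)$ dense in $S$, and give $s_j$ a mass proportional to

$$2^{-j}\Big(1+|s_j|+\max_{|w|\le j}|\varphi(w+s_j)|\Big)^{-1}.$$

The resulting distribution has support $S$ and finite mean, and $\varphi$ is admissible. By (5), $\varphi^\mu$ is not faithfully convex.

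(b) Suppose that $\varphi^\mu$ is not faithfully convex. We shall construct a wall. After translating $\varphi$, (5) provides a unit vector $d\notin\operatorname{lin}\varphi$ and an $\epsilon>0$ such that $\varphi$ is affine on $s+[-2\epsilon,2\epsilon]d$ for every $s\in S$. Denote its slope there by

$$c(s)=[\varphi(s+\epsilon d)-\varphi(s)]/\epsilon.$$

The main step is to show that $c(S)$ has Lebesgue measure zero. This is akin to the results of Ewald, Larman, and Rogers (Ref. 11) on directions of boundary segments.

For rational numbers $t_1<t_2$, put

$$h(z)=[\varphi(z,t_2)-\varphi(z,t_1)]/(t_2-t_1).$$

Let $s=(z,t)\in S$, and choose $t_1,t_2$ in $(t-2\epsilon,t+2\epsilon)$. Then $h(z)=c(s)$. An affine minorant that touches $\varphi$ at an interior point of the segment $s+[-2\epsilon,2\epsilon]d$ touches it along the entire segment. Hence $\varphi$ has the same subdifferential, and so the same directional derivatives, at $(z,t_1)$ and $(z,t_2)$. A finite convex function satisfies

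$$\varphi(p+v)=\varphi(p)+\varphi'(p;v)+o(|v|).$$

It follows that $h$ is Fréchet differentiable at $z$, with derivative zero. Thus $c(S)$ is contained in the union of the sets of critical values of countably many functions $h$.

In case (i), we use the theorem of Landis, proved in full by Pavlica and Zajíček (Ref. 12): if $h$ is a difference of two finite convex functions on $R^2$, then the image under $h$ of the set where its derivative exists and is zero has measure zero. For $n<3$, add dummy variables.

In case (ii), we use the theorem of Morse (Ref. 13): the critical values of a real $C^{k}$ function on $R^{k}$ form a set of measure zero. Here $k=n-1$.

In case (iii), let $s(\theta)=(z(\theta),t(\theta))$ be a Lipschitz path in $S$. Near any parameter value, a single pair $t_1,t_2$ serves, so that $c(s(\theta))=h(z(\theta))$ has derivative zero. Thus $c$ is constant along the path. Since $c$ is continuous, it is constant on each of the countably many closures in (iii), and $c(S)$ is countable.

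Because $d\notin\operatorname{lin}\varphi$, we can now choose

$$\gamma\notin c(S),\qquad-\varphi^\infty(-d)<\gamma<\varphi^\infty(d).$$

For every $z$, the minimizers of $t\mapsto\varphi(z,t)-\gamma t$ form a nonempty compact interval $T(z)$. At each point of the closed set $S'=S+[-\epsilon,\epsilon]d$, the derivative $\partial\varphi/\partial t$ exists and differs from $\gamma$. Hence $\{z\}\times T(z)$ misses $S'$. Let $J(z)$ be the largest interval containing $T(z)$ such that $\{z\}\times J(z)$ misses $S'$.

We finish with the usual approximate-selection argument (compare Cellina, Ref. 14). Fix $z_0$ and $t_0\in T(z_0)$. Choose $t_-,t_+$ with

$$T(z_0)\subset(t_-,t_+),\qquad[t_-,t_+]\subset J(z_0).$$

For $z$ near $z_0$, the segment $\{z\}\times[t_-,t_+]$ still misses $S'$, and $\varphi(z,t)-\gamma t$ is still larger at $t_\pm$ than at $t_0$. Consequently, $T(z)\subset(t_-,t_+)$ and $t_0\in J(z)$.

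The interval-valued map $J$ therefore has a constant selection near each point. A partition of unity yields a continuous function $\tau$ with $\tau(z)\in J(z)$ for all $z$. Its graph misses $S'$, so (4) holds. This is the required wall.

**Proof of Theorem 3.** Put $k=n-2\ge2$, and write points as $(z,t)\in R^{k+1}\times R$. Whitney (Ref. 15) constructed a compact arc $Z\subset R^{k+1}$ and a function $h$ of class $C^k$ that is not constant on $Z$, although all its derivatives of orders $1,\dots,k$ vanish on $Z$. (Such arcs govern a similar dependence on dimension in weak KAM theory; see Ref. 16.) After an affine change of values and multiplication by a cutoff, we may assume that $h$ has compact support and that $h(z_+)=1$, $h(z_-)=-1$ for two points $z_\pm\in Z$.

We first construct a compactly supported $C^k$ function $\rho$ such that

$$\rho=0\ \text{ on }Z,\qquad|\nabla h|^2\le\rho,\qquad|\nabla\rho|^2\le C\rho\tag{7}$$

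for some constant $C$. Let $\delta$ denote the distance to $Z$. Take a Whitney partition of unity $\{\eta_j\}$ on the complement of $Z$ (Ref. 17, Chapter VI). Its supports have bounded overlap, $\delta$ varies by a bounded factor on each of them, and the derivatives of order $i$ of the $\eta_j$ are uniformly $O(\delta^{-i})$. Set $\rho=0$ on $Z$, and elsewhere set

$$\rho=\sum_j\eta_j\max_{\operatorname{supp}\eta_j}|\nabla h|^2.$$

As $\delta\to0$, we have $|\nabla h|^2=o(\delta^{2k-2})=o(\delta^k)$. The derivatives of $\rho$ of order $i\le k$ are therefore $o(\delta^{k-i})$, so $\rho$ is of class $C^k$ across $Z$. It has compact support and dominates $|\nabla h|^2$. The last inequality in (7) follows from Taylor's formula, since $\rho$ is nonnegative and has a bounded Hessian.

Choose nondecreasing $C^\infty$ functions $\Theta$ and $b$ on $R$ with

$$\Theta(u)=\pm1\ \text{ for }\pm u\ge1,$$

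$$b(t)=0\ \text{ for }|t|\le1,\qquad b(t)=\pm(1+\max|h|)\ \text{ for }\pm t\ge2.$$

Define

$$\sigma(z,t)=\Theta\big(h(z)+\rho(z)t+b(t)\big),\qquad\varphi(z,t)=\Lambda|z|^2+\int_0^t\sigma(z,u)\,du.$$

Then $\varphi$ is of class $C^k$ and has at most quadratic growth. Also, $\sigma=\pm1$ for $\pm t\ge2$, so the second derivatives in $z$ of the integral are bounded.

Moreover, $\Theta'$ vanishes at the argument above when $|t|\ge2$. By (7), there is thus a constant $C'$ with

$$|\nabla_z\varphi_t|^2=(\Theta')^2\,|\nabla h+t\nabla\rho|^2\le C'\,\Theta'\rho\le C'\,\Theta'(\rho+b')=C'\varphi_{tt}.$$

Choose $\Lambda$ so large that $\nabla_z^2\varphi\succeq C'I$. The Hessian of $\varphi$ is then positive semidefinite, and $\varphi$ is convex.

Finally, let

$$S=\{|t|\ge3\}\ \cup\ (Z\times\{0\})\ \cup\ (\{z_+\}\times[0,3])\ \cup\ (\{z_-\}\times[-3,0]).$$

This set is closed, connected, and relatively dense, so it has no wall. The slope $\varphi_t=\sigma$ equals $\Theta(h(z))$ for $z\in Z$ and $|t|\le1$. It equals $1$ for $z=z_+$ and $t\ge-1$, and it equals $-1$ for $z=z_-$ and $t\le1$. It equals $\pm1$ for every $z$ when $\pm t\ge2$.

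Hence, with $d=(0,1)$, the function $\varphi$ is affine on $s+[-d,d]$ for every $s\in S$, while $d\notin\operatorname{lin}\varphi$. If $\mu$ has support $S$ and finite second moment, then $\varphi$ is admissible. By (5), $\varphi^\mu$ is affine on $[-d,d]$ but not on the line through it. This proves Theorem 3.
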